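\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{exa}{Example}
\newcommand{\cO}{\mathcal{O}_n}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{\bf Weighted bootstrap in GARCH models\\ without a fourth moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted bootstrap of the Gaussian quasi maximum likelihood estimator (QMLE) in GARCH($p,q$) models is known to work when the innovations have a finite fourth moment. Subsample methods allow heavier tails, but need a stable domain of attraction and a tuning parameter. We determine what can be achieved when the fourth moment assumption is deleted and no tail condition replaces it.

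Weights independent of the data give a nonrandom limit exactly when the squared innovations are attracted to the normal law. Weights obtained by permuting the squared residuals reproduce the conditional law of the suitably centred QMLE for \emph{every} innovation distribution with finite variance. For continuous innovations they give asymptotically exact intervals for all smooth scale-invariant parameters, including every $\beta_j$, with no subsample size and no estimate of a rate. For parameters that vary with the scale, we show that no method gives valid shrinking intervals in this generality.
\end{abstract}

\section{Introduction}

This paper concerns bootstrap inference for GARCH processes whose innovations may have heavy tails.

\begin{defi}
A GARCH($p,q$) process, $p\ge0$, $q\ge1$, is a solution of
\[
X_t=\sqrt{h_t}\,\eta_t,\qquad
h_t=\omega_0+\sum_{i=1}^q\alpha_{0i}X_{t-i}^2+\sum_{j=1}^p\beta_{0j}h_{t-j},
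\]
where the $\eta_t$ are i.i.d.\ with mean 0 and variance 1, $\omega_0>0$, and the other coefficients are nonnegative.
\end{defi}

The Gaussian QMLE is consistent under the variance assumption alone. Its root-$n$ normal limit requires $E\eta_t^4<\infty$ (Berkes et al.\ 2003, Francq and Zako\"ian 2004). Under that condition, Varga and Zempl\'eni (2012) showed that random weighting of the likelihood terms multiplies the limiting covariance by a constant. Mukherjee (2020) proved conditional validity of this bootstrap for a class of M-estimators; see also Hallin et al.\ (2023). For the Gaussian QMLE these results still need the fourth moment.

Two approaches to heavier tails have been developed. One changes the estimator, as in the M-estimators just mentioned or the trimming of Hill (2015), and can give faster rates. The other keeps the QMLE and assumes that $\eta_t^2$ lies in a stable or normal domain of attraction. In that setting Hall and Yao (2003) found the limit laws and justified a studentized $m$ out of $n$ bootstrap; see also Mikosch and Straumann (2006).

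We keep the QMLE and make no assumption on the tail. The estimator may then have no limit distribution under any normalization. Section 2 shows that its error nevertheless has a simple structure. One part is an error of scale, determined by the mean of the $\eta_t^2$. Given the order statistics of the $\eta_t^2$, the other part behaves like a weighted sum of independent vectors (Theorem \ref{t:qmle}).

Section 3 treats the bootstrap. Theorem \ref{t:ind} extends the theorem of Varga and Zempl\'eni to its exact range. Theorem \ref{t:perm}, the main result, goes beyond this range to all innovation laws by taking the weights from the data. Section 4 shows that the one remaining restriction, concerning the scale, cannot be lifted by any method. Section 5 concludes, and the Appendix contains the proofs.

Several ideas come from earlier work. Permuting residuals and conditioning on order statistics was proposed for linear regression by LePage and Podg\'orski (1996), and used for linear processes with stable tails by Cavaliere et al.\ (2016). Cavaliere and Georgiev (2020) study validity when the bootstrap law stays random. Holding the fitted volatility fixed follows Cavaliere et al.\ (2018), who resample with replacement. Cs\'aji (2016) inverts permutation tests to get exact GARCH confidence regions; his method rebuilds the series at each candidate parameter and does not approximate the law of the QMLE. The necessity part of Theorem \ref{t:ind} is modelled on Gin\'e and Zinn (1989), and Section 4 uses contamination in the manner of Bahadur and Savage (1956).

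\section{GARCH models}

Let $\theta=(\omega,\alpha_1,\dots,\alpha_q,\beta_1,\dots,\beta_p)^T$ range over $\Theta\subset(0,\infty)\times[0,\infty)^{p+q}$, with true value $\theta_0$. Put $\mathcal A_\theta(z)=\sum\alpha_iz^i$ and $\mathcal B_\theta(z)=1-\sum\beta_jz^j$. We observe $X_1,\dots,X_n$ from the strictly stationary solution. With $\mathsf L$ the lag operator, let $\sigma_t^2(\theta)$ be the stationary solution of
\[
\mathcal B_\theta(\mathsf L)\sigma_t^2=\omega+\mathcal A_\theta(\mathsf L)X_t^2 .
\]
Let $\tilde\sigma_t^2(\theta)$, $t\ge1$, solve the same recursion from nonnegative initial values that do not depend on $\theta$ or $n$. The QMLE $\hat\theta_n$ minimizes over $\Theta$
\[
I_n(\theta)=\frac1n\sum_{t=1}^nl_t(\theta),\qquad
l_t(\theta)=\frac{X_t^2}{\tilde\sigma_t^2(\theta)}+\log\tilde\sigma_t^2(\theta).
\]
The usual assumptions are the following.
\begin{itemize}
\item[\bf A1:] $\Theta$ is compact and contains $\theta_0$.
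\item[\bf A2:] The top Lyapunov exponent at $\theta_0$ is negative, and $\sum\beta_j<1$ on $\Theta$.
\item[\bf A3:] $\eta_t^2$ is nondegenerate with mean 1.
\item[\bf A4:] If $p>0$, then $\mathcal A_{\theta_0}$ and $\mathcal B_{\theta_0}$ are coprime, $\mathcal A_{\theta_0}(1)\ne0$ and $\alpha_{0q}+\beta_{0p}\ne0$.
\item[\bf A5:] $\theta_0$ is an interior point of $\Theta$.
\item[\bf A6:] $\kappa=E\eta_t^4<\infty$.
\end{itemize}
Write $D_t=\partial\log\sigma_t^2(\theta_0)/\partial\theta$ and $J=ED_tD_t^T$.

\begin{thm}[Francq and Zako\"ian 2004]\label{t:fz}
Under {\bf A1--A4}, $E|X_t|^{2s_0}<\infty$ for some $s_0\in(0,1)$, the equality $\sigma_t^2(\theta)=h_t$ a.s.\ holds only for $\theta=\theta_0$, and $\hat\theta_n\to\theta_0$ a.s. Under {\bf A1--A6}, $\sqrt n(\hat\theta_n-\theta_0)\dto N(0,(\kappa-1)J^{-1})$.
\end{thm}

From here on \textbf{A6} is not assumed. For $s>0$ put $\theta^{[s]}=(s\omega,s\alpha_1,\dots,s\alpha_q,\beta_1,\dots,\beta_p)^T$, so that $\sigma_t^2(\theta^{[s]})=s\sigma_t^2(\theta)$. Differentiation in $s$ gives $v^TD_t=1$ for $v=(\omega_0,\alpha_{01},\dots,\alpha_{0q},0,\dots,0)^T$. Hence $Jv=ED_t$, and
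\[
Z_t=J^{-1}D_t-v
\]
has mean zero and covariance $\Omega=J^{-1}-vv^T$. Further, let
\[
e_t=\eta_t^2,\qquad \bar e=\frac1n\sum_{t=1}^ne_t,\qquad
S_n^2=\sum_{t=1}^n(e_t-\bar e)^2,\qquad c_t=\frac{e_t-\bar e}{S_n},
\]
with $c_t=0$ if $S_n=0$. The strong law and the bound $S_n^2\le n\bar e\max_te_t$ give
\begin{equation}\label{Sn}
S_n^2/n\to\kappa-1\in(0,\infty],\qquad S_n/n\to0\qquad\text{a.s.}
\end{equation}

Let $\cO$ be the $\sigma$-field of the order statistics of $e_1,\dots,e_n$. Two $\cO$-measurable objects describe the QMLE:
\[
\theta_n=\theta_0^{[\bar e]}=\theta_0+(\bar e-1)v,\qquad
\mu_n=\cL\Big(\sum_{t=1}^nc_tZ_t'\;\Big|\;\cO\Big).
\]
Here the $Z_t'$ are i.i.d.\ copies of $Z_1$, independent of the process. The vector $\theta_n$ is the true parameter when the $\eta_t^2$ are normalized to have sample mean one. We write $d$ for the bounded Lipschitz distance.

\begin{thm}\label{t:qmle}
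Under {\bf A1--A5},
\[
\frac n{S_n}(\hat\theta_n-\theta_n)=\sum_{t=1}^nc_tZ_t+o_P(1)
\]
and
\[
d\Big(\cL\Big(\frac n{S_n}(\hat\theta_n-\theta_n)\;\Big|\;\cO\Big),\mu_n\Big)\pto0 .
\]
\end{thm}

The laws $\mu_n$ need not converge. The parameters unaffected by the difference between $\theta_n$ and $\theta_0$ will have a special role.

\begin{defi}
A shape parameter is a real function $f$ such that $f(\theta^{[s]})=f(\theta)$ for all $s>0$, $f$ is continuously differentiable near $\theta_0$, and $\dot f=\partial f(\theta_0)/\partial\theta\ne0$.
\end{defi}

Examples are $\beta_j$, $\alpha_i/\omega$, and $\alpha_i/\alpha_j$ for $i\ne j$. Every shape parameter satisfies $\dot f^Tv=0$.

\section{Bootstrap methods}

The symbols $P^*$, $E^*$ and $\cL^*$ refer to the bootstrap randomness with the process held fixed. The symbols $o_P$ and $O_P$ refer to the joint probability.

\subsection{Independent weights}

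The weighted QMLE $\hat\theta_n^*$ minimizes $I_n^*(\theta)=n^{-1}\sum_t\tau_{nt}l_t(\theta)$ over $\Theta$. We use the following conditions on the weights.
\begin{itemize}
\item[\bf B1:] $\tau_{n1},\dots,\tau_{nn}$ are nonnegative, exchangeable and independent of the process.
\item[\bf B2:] $\sup_nE\tau_{n1}^4<\infty$.
\item[\bf B3:] $\bar\tau=n^{-1}\sum_t\tau_{nt}\pto1$ and $n^{-1}\sum_t\tau_{nt}^2\pto\gamma$, a constant.
\end{itemize}
Exchangeability takes the place of the pairwise correlation condition of Varga and Zempl\'eni (2012). All three of their examples are covered, and multinomial and standard exponential weights have $\gamma=2$. The relevant tail condition is
\begin{itemize}
\item[\bf N:] $x\mapsto E[\eta_t^4\mathbf 1\{\eta_t^2\le x\}]$ is slowly varying at infinity.
\end{itemize}
It says that $\eta_t^2$ is in the domain of attraction of the normal law, and it is weaker than \textbf{A6}.

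\begin{thm}\label{t:ind}
Assume {\bf A1--A5} and {\bf B1--B3}.

(a) Under {\bf N} there are constants $s_n$ with $S_n/s_n\pto1$, and
\[
\frac n{S_n}(\hat\theta_n-\theta_0)\dto N(0,J^{-1}),\qquad
\frac n{S_n}(\hat\theta_n^*-\theta_0)\dto N(0,\gamma J^{-1}),
\]
\[
d\Big(\cL^*\Big(\frac n{S_n}(\hat\theta_n^*-\hat\theta_n)\Big),\,N\big(0,(\gamma-1)J^{-1}\big)\Big)\pto0 .
\]

(b) Let $\gamma>1$. Suppose that for some constants $b_n>0$, $\cL^*(b_n(\hat\theta_n^*-\hat\theta_n))$ converges weakly in probability to a nonrandom law $\nu\ne\delta_0$. Then {\bf N} holds.
\end{thm}

The first limit in (a) goes back to Hall and Yao (2003). Under \textbf{A6} and by (\ref{Sn}), the second is the limit obtained by Varga and Zempl\'eni.

Given a bootstrap estimator $\theta^\circ$, let $\hat q_u$ be the $u$-quantile of $f(\theta^\circ)-f(\hat\theta_n)$ under $P^*$. The bootstrap interval of nominal level $1-a$ is
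\begin{equation}\label{CI}
C_n=\big[f(\hat\theta_n)-\hat q_{1-a/2},\;f(\hat\theta_n)-\hat q_{a/2}\big].
\end{equation}
Without \textbf{N}, independent weights can give the wrong coverage even for shape parameters.

\begin{exa}\label{ex}
Use standard exponential weights and let $\sum\alpha_{0i}+\sum\beta_{0j}<1$. There are a continuous innovation law satisfying {\bf A3} and a subsequence $n_k$ with the following property. For every shape parameter, the coverage of (\ref{CI}) along $n_k$ tends to 1 if $a<2\exp(-2)$, and to 0 if $a>2\exp(-2)$.
\end{exa}

\subsection{Residual weights}

Independent weights leave each large $e_t$ attached to its own $D_t$. Theorem \ref{t:qmle} suggests keeping the values $e_t$ and randomizing their positions. This leads to the following procedure.
\begin{enumerate}
\item Compute $\hat\theta_n$, the residuals $\hat e_t=X_t^2/\tilde\sigma_t^2(\hat\theta_n)$, and their mean $\hat m$.
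\item Draw a uniform permutation $\pi$ of $\{1,\dots,n\}$ and set $w_t=\hat e_{\pi(t)}/\hat m$. (Set $w_t=1$ if $\hat m=0$.)
\item Let $\hat\theta_n^\pi$ minimize over $\Theta$
\[
I_n^\pi(\theta)=\frac1n\sum_{t=1}^n\Big(w_t\,\frac{\tilde\sigma_t^2(\hat\theta_n)}{\tilde\sigma_t^2(\theta)}+\log\tilde\sigma_t^2(\theta)\Big).
\]
The volatilities are those of the original series, and the weights act on the first term only.
\item Draw multinomial weights $\tau_{nt}$ independently of $\pi$. Put $\xi=n^{-1}\sum_t\tau_{nt}\hat e_t/\hat m$ and $\hat\theta_n^\dagger=(\hat\theta_n^\pi)^{[\xi]}$.
\end{enumerate}
Step 4 changes only the scale, so it has no effect on shape parameters.

\begin{thm}\label{t:perm}
Assume {\bf A1--A5}.

(a) With no further condition on the innovations,
\[
d\Big(\cL^*\Big(\frac n{S_n}(\hat\theta_n^\pi-\hat\theta_n)\Big),\;
\cL\Big(\frac n{S_n}(\hat\theta_n-\theta_n)\;\Big|\;\cO\Big)\Big)\pto0 .
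\]

(b) Let $\eta_t^2$ have a continuous distribution function and let $f$ be a shape parameter. Then
\[
\sup_x\Big|P^*\big(f(\hat\theta_n^\pi)-f(\hat\theta_n)\le x\big)
-P\big(f(\hat\theta_n)-f(\theta_0)\le x\mid\cO\big)\Big|\pto0 .
\]
For every $a\in(0,1)$, the interval (\ref{CI}) built from $\hat\theta_n^\pi$ has length $O_P(S_n/n)=o_P(1)$ and satisfies
\[
P(f(\theta_0)\in C_n\mid\cO)\pto1-a,\qquad P(f(\theta_0)\in C_n)\to1-a .
\]

(c) Under {\bf N}, the bootstrap is consistent for the whole vector:
\[
\sup_{x\in\mathbb R^{p+q+1}}\big|P^*(\hat\theta_n^\dagger-\hat\theta_n\le x)-P(\hat\theta_n-\theta_0\le x)\big|\pto0 .
\]
\end{thm}

Thus a single procedure is consistent wherever independent weights have a nonrandom limit, and it stays exact for shape parameters under arbitrary tails. The user needs neither $S_n$ nor any information on the tail.

\section{Parameters that depend on the scale}

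The next result shows that some tail assumption is unavoidable for parameters such as $\omega$, $\alpha_i$ or $\sum\alpha_i+\sum\beta_j$.

\begin{thm}\label{t:imp}
Let $\theta_0$ and $\Theta$ satisfy {\bf A1}, {\bf A4} and {\bf A5}, with $\sum\beta_j<1$ on $\Theta$ and $\sum\alpha_{0i}+\sum\beta_{0j}<1$. Let $f$ be continuously differentiable near $\theta_0$ with $\dot f^Tv\ne0$, and let $a<1/2$. There is no sequence of intervals $C_n$ based on $X_1,\dots,X_n$, randomized or not, such that
\[
\liminf_nP(f(\theta)\in C_n)\ge1-a\qquad\text{and}\qquad\operatorname{length}(C_n)\pto0
\]
for every parameter $\theta$ and innovation law satisfying {\bf A1--A5}. This remains true if the innovations are restricted to normal scale mixtures.
\end{thm}

\section{Conclusions}

Independent weights have a nonrandom limit exactly under \textbf{N}. Permuted residual weights need no tail condition, and for continuous innovations they give asymptotically exact intervals for all shape parameters. By Theorem \ref{t:imp}, no method can do this for a parameter that varies with the scale. For such parameters outside \textbf{N}, a restriction like that of Hall and Yao (2003) is needed.

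The results are asymptotic and hold for each fixed model. Strict stationarity and an interior true value are still assumed, and finite-sample accuracy has not been examined here.

\section{Appendix}

Except in the proof of Theorem \ref{t:imp}, \textbf{A1--A5} are in force. Sums over $t$ run from 1 to $n$, and $\tau_t=\tau_{nt}$. We write $\|u\|^2=\sum u_t^2$, $\|\cdot\|_2$ for the $L^2$ norm, and $W_2$ for the quadratic Wasserstein distance, which dominates $d$.

A sequence is \emph{admissible} if $Y_t=F(e_{t-1},e_{t-2},\dots)$ for a measurable $F$ and $E|Y_t|^2<\infty$. Such a sequence is stationary and ergodic, and $Y_t$ is independent of $e_t$. By Markov's inequality, an $o_P(1)$ term is also negligible, in probability, under $P^*$ and under $P(\cdot\mid\cO)$.

Put $r_t(\theta)=\sigma_t^2(\theta)/h_t$ and $\tilde r_t(\theta)=\tilde\sigma_t^2(\theta)/h_t$. The bounds in the first lemma are standard. We include a proof to show that they do not use \textbf{A6}.

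\begin{lem}\label{l:reg}
There are a closed ball $U\subset\operatorname{int}\Theta$ centred at $\theta_0$, a constant $\rho<1$, a finite random variable $K$, and an admissible $H_t\ge1$ with $EH_t^4<\infty$ such that, for $\phi(x)=x$, $1/x$, $\log x$ and $0\le j\le3$,
\[
\sup_U|\partial^j\phi(r_t)|\le H_t,\qquad
\sup_U|\partial^j\phi(\tilde r_t)-\partial^j\phi(r_t)|\le K\rho^tH_t .
\]
Moreover $\sup_\Theta|\log(\tilde r_t/r_t)|\le K\rho^t$, $E\sup_\Theta\log^2r_t<\infty$, and $J$ is positive definite.
\end{lem}

\noindent\textbf{Proof.}
Write $1/\mathcal B_\theta(z)=\sum b_k(\beta)z^k$. Each $b_k$ is a polynomial of degree at most $k$ with nonnegative coefficients. By \textbf{A1--A2} and Cauchy's estimates, $b_k$ and its first three derivatives are $O(\rho^k)$ uniformly on $\Theta$. We have
\[
\sigma_t^2(\theta)=\sum_{k\ge0}T_{tk}(\theta),\qquad
T_{tk}(\theta)=b_k(\beta)\Big(\omega+\sum_i\alpha_iX_{t-k-i}^2\Big).
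\]
Thus $\sup_\Theta\sigma_t^2$ has a finite moment of order $s_0$. As $\omega$ is bounded away from zero, $E\sup_\Theta\log^2r_t<\infty$.

The numbers $\chi_{tk}=T_{tk}(\theta_0)/h_t$ sum to one over $k$, and $E\chi_{tk}\le E\chi_{tk}^{s_0}\le C\rho^{s_0k}$. Choose $U$ so that $|\log(\theta_i/\theta_{0i})|\le\epsilon$ on $U$, and put $N_t=\sum_k\exp(2\epsilon(k+1))\chi_{tk}$. By Minkowski's inequality, any prescribed moment of $N_t$ is finite when $\epsilon$ is small.

Since $T_{tk}$ is a polynomial of degree at most $k+1$ with nonnegative coefficients, on $U$ we have $|\partial^jr_t|\le CN_t$. By Jensen's inequality, also
\[
r_t\ge\sum_k\exp(-\epsilon(k+1))\chi_{tk}\ge1/N_t .
\]
Finally, $\tilde\sigma_t^2-\sigma_t^2$ is a combination of $b_{t-1},\dots,b_{t-\max(p,q)}$ whose coefficients are smooth in $\theta$ and free of $t$. So it is bounded by $K\rho^t$ on $\Theta$, together with its derivatives. The stated bounds follow with $H_t=CN_t^m$ for a fixed large $m$.

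Suppose $u^TD_t=0$ a.s. Applying $\mathcal B_{\theta_0}(\mathsf L)$ to $h_tu^TD_t$ gives $u_0+P(\mathsf L)X_t^2+Q(\mathsf L)h_t=0$. Here $P$ and $Q$ have the $\alpha$- and $\beta$-coordinates of $u$ as coefficients, and $P(0)=Q(0)=0$. A second application shows that $(P\mathcal B_{\theta_0}+Q\mathcal A_{\theta_0})(\mathsf L)X_t^2$ is constant. By \textbf{A3}, this polynomial vanishes. Then $\mathcal B_{\theta_0}$, which has degree $p$, divides $Q$. Hence $Q=0$, $P=0$ and $u=0$. $\Box$

\begin{lem}\label{l:mart}
Let $u_t=\psi_n(e_t)$, where the function $\psi_n$ is determined by $\cO$. For admissible $Y_t$ and $x>0$,
\[
P\Big(\sum u_t^2|Y_t|^2>x^2\|u\|^2\Big)\le\frac{2\|Y_1\|_2}{x}.
\]
If also $\sum u_t=0$, then
\[
P\Big(\Big|\sum u_tY_t\Big|>x\|u\|\Big)\le\frac{8\|Y_1\|_2}{x}.
\]
\end{lem}

\noindent\textbf{Proof.}
Normalize so that $\|u\|\in\{0,1\}$, and let $\mathcal G_t=\cO\vee\sigma(e_s:s\le t)$. Given $\mathcal G_{t-1}$, $e_t$ is a uniform draw from the known multiset $\{e_t,\dots,e_n\}$. Therefore
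\begin{equation}\label{cond}
\bar u_t:=E[u_t|\mathcal G_{t-1}]=\frac{\sum_{s\ge t}u_s}{n-t+1},\qquad
V_t:=E[u_t^2|\mathcal G_{t-1}]=\frac{\sum_{s\ge t}u_s^2}{n-t+1}.
\end{equation}
The sequence $nV_t$ is a nonnegative martingale with mean at most one, so $P(\max_tnV_t>M)\le1/M$. Also
\[
E\sum u_t^2|Y_t|^2\mathbf 1\{nV_t\le M\}\le M\|Y_1\|_2^2 .
\]
Markov's inequality with $M=x/\|Y_1\|_2$ proves the first claim. The same truncation and Chebyshev's inequality give
\[
P\Big(\Big|\sum(u_t-\bar u_t)Y_t\Big|>x/2\Big)\le4\|Y_1\|_2/x .
\]
If $\sum u_t=0$, the variance formula for sampling without replacement gives
\begin{equation}\label{ubar}
E\bar u_t^2\le\frac1{n(n-t+1)} .
\end{equation}
By Cauchy--Schwarz, $E|\sum\bar u_tY_t|\le2\|Y_1\|_2$, and the second claim follows. $\Box$

\medskip
For exchangeable $Y_1,\dots,Y_k$, $k\ge2$, and constants with $\sum u_t=0$, expanding the square gives
\begin{equation}\label{exch}
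E\Big|\sum_{t\le k}u_tY_t\Big|^2=\frac k{k-1}\|u\|^2E|Y_1-\bar Y|^2\le2\|u\|^2E|Y_1|^2 .
\end{equation}
In particular, for $y_t$ and $u_t$ depending only on the process, with $\sum u_t=0$,
\begin{equation}\label{two}
E^*\Big|\sum(\tau_t-\bar\tau)y_t\Big|^2\le C\sum|y_t|^2,\qquad
E^*\Big|\sum u_{\pi(t)}y_t\Big|^2\le\frac{2\|u\|^2}n\sum|y_t|^2 .
\end{equation}
The next lemma uses a coupling in the spirit of H\'ajek (1961).

\begin{lem}\label{l:coup}
Let $Y_1,Y_2,\dots$ be i.i.d.\ with a law $\nu$ having a finite second moment. Let $z_1,\dots,z_k$ be constants with empirical law $\nu_k$, let $\sum u_t=0$ and $\|u\|\le1$, and let $\pi$ be a uniform permutation. Then
\[
W_2\Big(\cL\Big(\sum_{t\le k}u_{\pi(t)}z_t\Big),\cL\Big(\sum_{t\le k}u_tY_t\Big)\Big)
\le\sqrt2\,\big(W_2(\nu_k,\nu)+\epsilon_k\big),
\]
where $\epsilon_k\to0$ depends only on $\nu$ and $k$.
\end{lem}

\noindent\textbf{Proof.}
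Let $\nu_k'$ be the empirical law of $Y_1,\dots,Y_k$ and put $\epsilon_k^2=EW_2^2(\nu_k',\nu)$. This tends to zero by the strong law and uniform integrability. Match the $Y$'s to the $z$'s so as to minimize the sum of squared distances, and list the pairs in an independent uniformly random order.

The first coordinates are then i.i.d.\ with law $\nu$, and the second coordinates form a uniform permutation of the $z$'s. The differences are exchangeable with second moment $EW_2^2(\nu_k',\nu_k)$. Apply (\ref{exch}) to the differences. $\Box$

\begin{lem}\label{l:res}
Put $\hat c_t=(\hat e_t-\hat m)/(\hat mS_n)$ and $\hat D_t=\partial\log\tilde\sigma_t^2(\hat\theta_n)/\partial\theta$. Then $\|\hat c-c\|\pto0$ and $n^{-1}\sum|\hat D_t-D_t|^2\pto0$.
\end{lem}

\noindent\textbf{Proof.}
When $\hat\theta_n\in U$, Lemma \ref{l:reg} gives
\[
|\hat e_t-e_t|\le e_tH_t\delta_t,\qquad|\hat D_t-D_t|\le H_t\delta_t,\qquad
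\delta_t=|\hat\theta_n-\theta_0|+K\rho^t .
\]
This proves the second claim and shows that $\hat m\pto1$. By Lemma \ref{l:mart} and (\ref{Sn}),
\[
\sum e_t^2H_t^2\le2S_n^2\sum c_t^2H_t^2+2\bar e^2\sum H_t^2=O_P(S_n^2).
\]
Also $\sum_{t\ge1}\rho^te_tH_t<\infty$ a.s. Hence $\|\hat e-e\|=o_P(S_n)$. Centring does not increase the norm, so $\|\hat m\hat c-c\|\pto0$. $\Box$

\begin{lem}\label{l:crit}
Let $\mathcal I_n$ be any of $I_n$, $I_n^*$, $I_n^\pi$. Its minimizer converges to $\theta_0$ in probability. For every $\delta_n\to0$,
\[
\sup_{|\theta-\theta_0|\le\delta_n}|\partial^2\mathcal I_n(\theta)-J|\pto0 .
\]
\end{lem}

\noindent\textbf{Proof.}
Up to a term free of $\theta$,
\[
\mathcal I_n(\theta)=\frac1n\sum\Big(\frac{y_t}{\tilde r_t(\theta)}+y_t'\log\tilde r_t(\theta)\Big),
\]
where $(y_t,y_t')$ equals $(e_t,1)$, $(\tau_te_t,\tau_t)$ or $(w_t\tilde r_t(\hat\theta_n),1)$. We claim that for admissible $Y_t$,
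\begin{equation}\label{lln}
\frac1n\sum y_tY_t\pto EY_1,\qquad\frac1n\sum y_t'Y_t\pto EY_1 .
\end{equation}
In the first case this is the ergodic theorem. In the second, use (\ref{two}) and the fact that $n^{-2}\sum(1+e_t)^2|Y_t|^2\to0$ a.s., which holds because $(1+e_t)|Y_t|$ is integrable.

In the third case $E^*w_t=1$, so by Lemma \ref{l:reg} the factor $\tilde r_t(\hat\theta_n)$ may be replaced by 1. Then (\ref{two}), Lemma \ref{l:res} and (\ref{Sn}) give
\[
\frac1n\sum(w_t-1)Y_t=\frac{S_n}n\sum\hat c_{\pi(t)}Y_t=o_P(1).
\]
This proves (\ref{lln}). For each fixed $t$, $y_t+y_t'=O_P(1)$. Together with (\ref{lln}) this gives $n^{-1}\sum(y_t+y_t')\rho^tH_t\pto0$, so the initial values are negligible.

For a ball $B$, taken relative to $\Theta$, and $M>0$, we now obtain
\[
\inf_B\mathcal I_n\ge E\min\big(M,\inf_B1/r_1\big)+E\inf_B\log r_1-o_P(1).
\]
Let $M\uparrow\infty$ and let $B$ shrink to a point $\theta\ne\theta_0$. The sum of the two expectations increases to $E[1/r_1(\theta)+\log r_1(\theta)]$, which exceeds 1 by Theorem \ref{t:fz}. On the other hand, $\mathcal I_n(\theta_0)\pto1$. A finite cover of $\Theta$ minus a neighbourhood of $\theta_0$ proves consistency.

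At $\theta_0$ the Hessian converges by (\ref{lln}) to $E\,\partial^2(1/r_1+\log r_1)=J$. The third derivatives are $O_P(1)$ uniformly on $U$, by Lemma \ref{l:reg} and (\ref{lln}). $\Box$

\bigskip\noindent\textbf{Proof of Theorem \ref{t:qmle}.}

\step{(I.) Expansion at $\theta_n$.}
We include the weights; the QMLE is the case $\tau_t=1$. Let $\Lambda_n$ be diagonal with $q+1$ entries $\bar e$ followed by $p$ entries 1. Then $\sigma_t^2(\theta_n)=\bar eh_t$ and $\partial\log\sigma_t^2(\theta_n)=\Lambda_n^{-1}D_t$. By Lemma \ref{l:reg}, which bounds the effect of the initial values,
\[
n\,\partial I_n^*(\theta_n)=-\frac{S_n}{\bar e}\Lambda_n^{-1}\sum\tau_tc_tD_t+O_P(1).
\]
By Lemma \ref{l:mart} and (\ref{two}), both $\sum c_tD_t$ and $\sum(\tau_t-\bar\tau)c_tD_t$ are $O_P(1)$. With probability tending to one, $\theta_n$ and $\hat\theta_n^*$ lie in $U$ and $\partial I_n^*(\hat\theta_n^*)=0$. Taylor's formula, Lemma \ref{l:crit} and $\sum c_t=0$ yield
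\begin{align}
\frac n{S_n}(\hat\theta_n-\theta_n)&=\sum c_tZ_t+o_P(1),\label{exp1}\\
\frac n{S_n}(\hat\theta_n^*-\hat\theta_n)&=\sum(\tau_t-\bar\tau)c_tJ^{-1}D_t+o_P(1).\label{exp2}
\end{align}
It remains to compare the conditional law of $\sum c_tZ_t$ with $\mu_n$. The difficulty is that $Z_t$ is a function of the same variables that determine the $c_t$.

\step{(II.) The case $\kappa=\infty$.}
Fix $L>0$ and put
\[
Z_t^L=E[Z_t\mid\min(e_s,L),\ s<t].
\]
This sequence is admissible and centred. By martingale convergence, $\|Z_1-Z_1^L\|_2\to0$ as $L\to\infty$.

Let $\mathcal T=\{1\le t\le n:e_t\ge L\}$. Since $e_t$ is unbounded, $|\mathcal T|/n\to P(e_1\ge L)>0$. Define $\check c_t=c_t$ for $t\notin\mathcal T$, and on $\mathcal T$ let $\check c_t$ be the average of $c$ over $\mathcal T$. The average of $e_t$ over $\mathcal T$ has a finite limit, so
\[
\sum\check c_t=0,\qquad\|\check c\|^2=O(n/S_n^2)\to0\quad\text{a.s.}
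\]
The vector $u=c-\check c$ is supported on $\mathcal T$, sums to zero and has norm at most one. Write
\[
\sum c_tZ_t=\sum c_t(Z_t-Z_t^L)+\sum\check c_tZ_t^L+\sum_{t\in\mathcal T}u_tZ_t^L .
\]
By Lemma \ref{l:mart}, the first sum tends to zero in probability as $L\to\infty$, uniformly in $n$. By the same lemma, the second is $o_P(1)$ for fixed $L$.

For the third sum, condition on $\mathcal H_n=\cO\vee\sigma(\min(e_s,L):s\le n)$. This fixes $\mathcal T$ and all the $Z_t^L$, while $(u_t)_{t\in\mathcal T}$ is a uniformly random arrangement of known values. The event $\{e_t\ge L\}$ is independent of $Z_t^L$. So, by the ergodic theorem, the empirical law of $(Z_t^L)_{t\in\mathcal T}$ converges a.s.\ in $W_2$ to $\cL(Z_1^L)$.

Lemma \ref{l:coup} now replaces these vectors by i.i.d.\ copies of $Z_1^L$. Next replace the copies of $Z_1^L$ by copies of $Z_1$, and $u$ by $c$. We obtain, almost surely,
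\[
W_2\Big(\cL\Big(\sum_{t\in\mathcal T}u_tZ_t^L\;\Big|\;\mathcal H_n\Big),\mu_n\Big)
\le o(1)+\|Z_1-Z_1^L\|_2+\|\check c\|\,\|Z_1\|_2 .
\]
Since $\mu_n$ is $\cO$-measurable and $d$ is bounded and convex, we may average from $\mathcal H_n$ to $\cO$. Let $n\to\infty$ and then $L\to\infty$.

\step{(III.) The case $\kappa<\infty$.}
Now $\max|c_t|\to0$ a.s., so $\mu_n\to N(0,\Omega)$ by Lindeberg's theorem. Use the notation (\ref{cond}) with $u=c$.

First we show that $\sum\bar u_tZ_t=o_P(1)$. By (\ref{ubar}), the terms with $t>(1-\delta)n$ contribute $O(\sqrt\delta)$ in $L^1$. For the other terms,
\[
n\bar u_t=-\frac n{n-t+1}\sum_{s<t}c_s .
\]
As a function of $t/n\in[0,1-\delta]$, this converges weakly to a continuous process by Donsker's theorem. Approximate it uniformly by step functions and use $\max_{k\le n}|\sum_{t\le k}Z_t|=o(n)$ a.s. The claim follows.

The remaining sum $\sum(c_t-\bar u_t)Z_t$ is a martingale for $(\mathcal G_t)$. By the law of large numbers, $n(V_t-\bar u_t^2)\pto1$ uniformly for $t\le(1-\delta)n$. Also $\max_tnV_t=O_P(1)$. Hence
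\[
\sum(V_t-\bar u_t^2)Z_tZ_t^T\pto\Omega .
\]
The conditional Lindeberg sum is at most $\sum V_t|Z_t|^2\mathbf 1\{2|Z_t|\max_s|c_s|>\epsilon\}$, which tends to zero in probability. Since $\cO\subset\mathcal G_0$, the martingale central limit theorem applies under $P(\cdot\mid\cO)$, along almost surely convergent subsequences. The limit is $N(0,\Omega)$. $\Box$

\bigskip\noindent\textbf{Proof of Theorem \ref{t:ind}.}
We use three classical facts.
\begin{itemize}
\item Condition \textbf{N} is equivalent to $\sum e_t^2/a_n\pto1$ for some constants $a_n$ (Bingham et al.\ 1987, Theorem 8.8.1). By (\ref{Sn}), it is then also equivalent to $S_n/s_n\pto1$ for some constants $s_n$.
\item Under \textbf{N}, $\max|c_t|\pto0$ and $n(\bar e-1)/S_n\dto N(0,1)$ (O'Brien 1980, Gin\'e et al.\ 1997).
\item If constants $y_{nt}$ satisfy $\sum(y_{nt}-\bar y)^2\to\sigma^2$ and $\max|y_{nt}-\bar y|\to0$, then \textbf{B1--B3} imply $\sum(\tau_t-\bar\tau)y_{nt}\dto N(0,(\gamma-1)\sigma^2)$ (H\'ajek 1961, Pr{\ae}stgaard and Wellner 1993). The degenerate cases follow from (\ref{exch}).
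\end{itemize}

\step{(I.) Sufficiency.}
Under \textbf{N}, $\mu_n\to N(0,\Omega)$ in probability. The variable $n(\bar e-1)/S_n$ is $\cO$-measurable, so by Theorem \ref{t:qmle} it is asymptotically independent of $n(\hat\theta_n-\theta_n)/S_n$. As $\Omega+vv^T=J^{-1}$, the first limit follows.

Apply Lemma \ref{l:mart} with $u_t=c_t^2-1/n$ and with $u_t=c_t^2$. Both vectors have norm at most $\max|c_t|$. This gives
\[
\sum c_t^2D_tD_t^T\pto J,\qquad\sum c_t^4|D_t|^4\pto0 .
\]
Also $\sum c_tD_t=O_P(1)$. The third fact, the Cram\'er--Wold device and (\ref{exp2}) give the conditional limit. That limit is nonrandom, so the bootstrap deviation is asymptotically independent of the estimation error. Adding the covariances gives $\gamma J^{-1}$.

\step{(II.) Necessity.}
Multiplying (\ref{exp2}) by $v^TJ$ gives
\[
b_nv^TJ(\hat\theta_n^*-\hat\theta_n)=R_n(Y_n+o_P(1)),\qquad
R_n=\frac{b_nS_n}n,\quad Y_n=\sum c_t\tau_t .
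\]
By (\ref{exch}), $E^*Y_n^2\to\gamma-1$. Moreover $E^*Y_n^4\le C$. To see this, group the terms of $Y_n^4$ by the pattern of equal indices. Each mixed moment of the weights is bounded by \textbf{B2}. By inclusion--exclusion, its coefficient is a fixed combination of products of the power sums $\sum c_t^j$, all of which lie in $[-1,1]$.

Every subsequence has a further subsequence along which, almost surely, the bootstrap law converges to $\nu$ and the remainder vanishes in $P^*$-probability. Fix such an outcome. Every weak limit point of $\cL^*(Y_n)$ has second moment $\gamma-1>0$. Hence $R_n$ is bounded, and each of its limit points $R$ satisfies
\[
R^2(\gamma-1)=\int(v^TJx)^2\,\nu(dx).
\]
So $R_n$ converges in probability to a constant $R$. If $R=0$, then (\ref{exp2}) gives $b_n(\hat\theta_n^*-\hat\theta_n)\pto0$, contrary to $\nu\ne\delta_0$. Therefore $S_n/s_n\pto1$ with $s_n=Rn/b_n$, and \textbf{N} holds. $\Box$

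\bigskip\noindent\textbf{Proof of Theorem \ref{t:perm}.}

\step{(I.) The bootstrap law.}
Since $w_t-1=S_n\hat c_{\pi(t)}$, we have the exact identity
\[
n\,\partial I_n^\pi(\hat\theta_n)=-S_n\sum\hat c_{\pi(t)}\hat D_t .
\]
By Lemma \ref{l:res} and (\ref{two}), the sum equals $\sum c_{\pi(t)}D_t+o_P(1)$ and is $O_P(1)$. Taylor's formula and Lemma \ref{l:crit} give
\[
\frac n{S_n}(\hat\theta_n^\pi-\hat\theta_n)=\sum c_{\pi(t)}Z_t+o_P(1).
\]
The empirical law of $Z_1,\dots,Z_n$ converges a.s.\ in $W_2$ to $\cL(Z_1)$. By Lemma \ref{l:coup}, the bootstrap law of the sum is at distance $o(1)$ from $\mu_n$. Together with Theorem \ref{t:qmle}, this proves (a).

\step{(II.) The variable $\dot f^TZ_t$ has no atoms.}
As $\dot f^Tv=0$ and $v^TD_t=1$, the equality $\dot f^TZ_t=x$ means $u^TD_t=0$ for $u=J^{-1}\dot f-xv$. This vector is nonzero. Otherwise $\dot f=xJv$, and multiplication by $v^T$ would give $x=0$ and $\dot f=0$.

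Now $h_tu^TD_t=k_0+\sum_{i\ge1}k_iX_{t-i}^2$ with constants $k_i$, which are not all zero because $J$ is positive definite. If only $k_0$ is nonzero, the expression never vanishes. Otherwise take the smallest $i\ge1$ with $k_i\ne0$. Given the innovations before time $t-i$, the expression is an affine function of $e_{t-i}$ with slope $k_ih_{t-i}\ne0$. It therefore vanishes with probability zero.

\step{(III.) Coverage.}
Consider the distribution functions of $\sum u_t\dot f^TZ_t'$, over all $n$ and all $\|u\|=1$. This family is uniformly equicontinuous. Indeed, if $\max|u_t|\le\delta$, the distribution function is uniformly close to that of $N(0,\dot f^TJ^{-1}\dot f)$ for small $\delta$, by Lindeberg's theorem. If some $|u_t|>\delta$, an interval of length $\epsilon$ has probability at most $\sup_xP(x\le\dot f^TZ_1\le x+\epsilon/\delta)$. By (II), this tends to zero with $\epsilon$.

Let $F_n$ be the distribution function of the image of $\mu_n$ under $x\mapsto\dot f^Tx$. Since $f(\theta_0)=f(\theta_n)$, the mean value theorem gives
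\[
\frac n{S_n}\big(f(\hat\theta_n)-f(\theta_0)\big)=\dot f^T\frac n{S_n}(\hat\theta_n-\theta_n)+o_P(1),
\]
and similarly for the bootstrap. By Theorem \ref{t:qmle} and (I), both conditional laws approach $F_n$ in the distance $d$. By equicontinuity, their distribution functions approach $F_n$ uniformly. The factor $n/S_n$ is fixed under both conditionings, so it can be removed. This proves the first claim of (b).

For $u\in(0,1)$ and small $\epsilon>0$, with probability tending to one,
\[
F_n^{-1}(u-\epsilon)\le n\hat q_u/S_n\le F_n^{-1}(u+\epsilon).
\]
The two bounds are $\cO$-measurable and $F_n$ is continuous. Hence
\[
P\big(f(\hat\theta_n)-f(\theta_0)\le\hat q_u\mid\cO\big)\pto u,
\]
and the same holds with strict inequality. This gives the coverage. The law $F_n$ has mean zero and variance $\dot f^TJ^{-1}\dot f$, so $\hat q_u=O_P(S_n/n)$. Part (b) is proved.

\step{(IV.) The whole vector under N.}
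By Lemma \ref{l:res} and (\ref{two}),
\[
\frac n{S_n}(\xi-1)=\sum\tau_t\hat c_t=\sum\tau_tc_t+o_P(1).
\]
Its bootstrap law tends to $N(0,1)$ by the third fact in the previous proof, with $\gamma=2$. Under $P^*$, $\xi$ is independent of $\hat\theta_n^\pi$, and
\[
\hat\theta_n^\dagger-\hat\theta_n=(\hat\theta_n^\pi-\hat\theta_n)+(\xi-1)(v+o_P(1)).
\]
So the bootstrap law of $n(\hat\theta_n^\dagger-\hat\theta_n)/S_n$ tends to $N(0,\Omega+vv^T)=N(0,J^{-1})$. Theorem \ref{t:ind}(a), the relation $S_n/s_n\pto1$ and P\'olya's theorem give (c). $\Box$

\bigskip\noindent\textbf{Proof of Example \ref{ex}.}
Take $\eta_t$ symmetric. For each $k$, let the law of $e_t$ spread mass $k/n_k$ log-uniformly over $[n_k^{3/5},n_k^{4/5}]$. Put the remaining mass continuously on $[0,2]$ so that $Ee_t=1$.

Let $n_k$ grow fast enough, and take $n=n_k$. With probability tending to one, about $k$ of the $e_t$ fall in the $k$th band and none fall above it. The logarithms of the two largest differ by an amount of order $k^{-1}\log n_k$. The values below the band contribute $o(n_k^{6/5})$ to $\sum e_t^2$. Hence, if $t^*$ is the position of the maximum, $c_{t^*}\pto1$ along $n_k$.

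Put $G_n=\dot f^TZ_{t^*}$. Apply Lemma \ref{l:mart} to $u_t=c_t-\mathbf 1\{t=t^*\}+1/n$ and to $u_t=c_t\mathbf 1\{t\ne t^*\}$. With (\ref{two}), (\ref{exp1}) and (\ref{exp2}), this gives
\begin{align*}
\frac n{S_n}\big(f(\hat\theta_n)-f(\theta_0)\big)&=G_n+o_P(1),\\
\frac n{S_n}\big(f(\hat\theta_n^*)-f(\hat\theta_n)\big)&=(\tau_{t^*}-1)G_n+o_P(1).
\end{align*}
By Theorem \ref{t:qmle}, $G_n\dto\dot f^TZ_1$, which has no atom at zero. So the coverage tends to 1 or to 0 according as 1 lies strictly inside or strictly outside the central $1-a$ interval of $\tau_1-1$. The lower endpoint of that interval is negative, and the upper one is $\log(2/a)-1$. $\Box$

\bigskip\noindent\textbf{Proof of Theorem \ref{t:imp}.}
Choose $\bar s>1$ so close to 1 that $\bar s\sum\alpha_{0i}+\sum\beta_{0j}<1$ and, for $s\in[1,\bar s]$, $\theta_0^{[s]}$ is interior and $f(\theta_0^{[s]})$ is strictly monotone in $s$.

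Let $\mathcal D$ be the set of symmetric densities with second moment in $[1,\bar s]$. For $g\in\mathcal D$, let $P_g$ be the law of the stationary recursion with coefficients $\theta_0$, driven by i.i.d.\ noise with density $g$. If $g$ has second moment $s$, standardizing the noise shows that $P_g$ is a GARCH model satisfying \textbf{A1--A5} with true parameter $\theta_0^{[s]}$.

\step{(I.) Continuity for fixed $n$.}
Let $g\in\mathcal D$ be continuous, and let $g'\to g$ in $L^1$ within $\mathcal D$. We claim that the law of $(X_1,\dots,X_n)$ converges in total variation.

Couple the two noise sequences so that they differ at each time with probability $\|g'-g\|_1/2$. Iterating the recursion writes the state $(X_0^2,\dots,X_{1-q}^2,h_0,\dots,h_{1-p})$ as a series of nonnegative terms, each depending on finitely many noise variables. The means of these terms decay geometrically, uniformly over $\mathcal D$, because $\bar s\sum\alpha_{0i}+\sum\beta_{0j}<1$. So the states converge in probability.

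Given the state, replacing $g'$ by $g$ at times $1,\dots,n$ costs at most $n\|g'-g\|_1$ in total variation. The conditional density $\prod_th_t^{-1/2}g(x_t/\sqrt{h_t})$ is pointwise continuous in the state. By Scheff\'e's lemma it is continuous in $L^1$, and the claim follows.

\step{(II.) Construction of a bad law.}
Suppose that the intervals $C_n$ exist, and put $\bar f=f(\theta_0^{[\bar s]})$. Fix $1=s_1<s_2<\cdots$ increasing to $\bar s$. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density and $g_1=\varphi_1$.

Suppose $g_k$ is a finite normal scale mixture with second moment $s_k$. Under $P_{g_k}$ the true value of $f$ differs from $\bar f$, and the intervals shrink. So we can choose $n_k>n_{k-1}$ with
\[
P_{g_k}(\bar f\in C_{n_k})\le a+1/k .
\]
By (I), there is $\delta_k\le1$ such that this probability changes by at most $1/k$ when $g_k$ is replaced by any $g\in\mathcal D$ with $\|g-g_k\|_1\le\delta_k$. Set
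\[
\epsilon_k=2^{-k-1}\min_{j\le k}\delta_j,\qquad
\sigma_k^2=1+\frac{s_{k+1}-s_k}{\epsilon_k},\qquad
g_{k+1}=g_k+\epsilon_k(\varphi_{\sigma_k}-\varphi_1).
\]
The limit $g_\infty$ is a normal scale mixture with second moment $\bar s$, and $\|g_\infty-g_k\|_1\le\delta_k$ for every $k$. Under $P_{g_\infty}$ the true value of $f$ is $\bar f$, yet
\[
P_{g_\infty}(\bar f\in C_{n_k})\le a+2/k .
\]
Since $a<1-a$, this contradicts the assumed coverage. $\Box$

\end{document}
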